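# THE COMPLEXITY OF GLOBAL OPTIMAL CONTROL FOR PARABOLIC PDES WITH IMPLICIT SWITCHING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the cost of globally solving linear-quadratic parabolic control problems in which a threshold rule on a scalar sensor selects the active distributed actuator. The system is fixed, is posed in $n$ space dimensions, and has efficiently computable spectral data and a sensor of positive fractional regularity. The input is a desired state in the unit ball of $H^m(0,T;L^2(\Omega))$. Let
$$\kappa=\frac{n}{(2m+3)n+4m+8}.$$
We give an algorithm with running time $\exp(\varepsilon^{-\kappa}\log^{O(1)}(1/\varepsilon))$ whose output exceeds the optimal cost by at most $\varepsilon$ and violates the thresholds by at most $\varepsilon$. If every actuator overlaps the sensor, the violation can be removed and the optimal value is obtained within $\varepsilon$. Conversely, consider the heat equation with two disjoint actuators, an averaging sensor, and zero threshold and initial state. Approximating its optimal value is NP-hard with $1/\varepsilon$ in unary, and under the Exponential Time Hypothesis the exponent $\kappa$ cannot be lowered. For $m=1$ and $n=1,2,3$ the exponents are $1/17$, $1/11$ and $1/9$.

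## 1. Introduction

In many diffusion processes the operating mode is dictated by the state. A safety circuit intervenes when an averaged temperature passes a limit, and a bacterial population changes its activity at a critical level, cf. [13] and [20]. Such switches are called implicit. A controller can influence them only by steering the state across a threshold.

For ordinary differential equations, Bock et al. [4] replace the switching rule by binary variables and vanishing constraints. Hante and Kuchler [13] carry this approach over to linear parabolic partial differential equations (PDEs) with distributed control. Assuming finitely many transversal switches, they combine a time transformation, cf. [11], with regularization and penalization. They then apply a semismooth Newton method to the first order conditions of the resulting surrogate. Related conditions for explicit switching times are derived in [8]. These methods provide candidates for local optimality. They leave open how a global solution can be computed, and at what cost.

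More is known when the modes can be chosen freely. Relaxation followed by rounding was extended to PDEs by Hante and Sager [14]; see also [5] and [7]. Buchheim, Grütering and Meyer [6] compute $\varepsilon$-optimal solutions in finite time for a heat equation with a binary input under combinatorial constraints. These works do not treat a state dependent rule. For such rules, Blondel and Tsitsiklis [3] prove NP-hardness of stability and controllability questions. Their systems evolve in discrete time and the matrices are part of the input, so the results do not apply to one fixed parabolic equation.

Our aim is to determine the complexity of the problem posed in [13]. We fix the system, subject to the regularity and computability assumptions of Section 2, and regard the desired state as the input. We prove two results with the same exponent $\kappa$.

- Theorem 1 gives a global algorithm with running time $\exp(\varepsilon^{-\kappa}\log^{O(1)}(1/\varepsilon))$ and tolerance $\varepsilon$ in the cost and in the switching rule. If every actuator overlaps the sensor, the rule can be met exactly. Neither transversality nor a finite number of switches is assumed.
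- Theorem 2 treats the model example of [13] with zero threshold and initial state. Approximating its optimal value is NP-hard, and the running time above is optimal up to the logarithmic factors unless the Exponential Time Hypothesis (ETH) fails.

For the time regularity $m=1$ required in [13], we have $\kappa=n/(5n+12)$. This is less than $1/5$ in every dimension. To our knowledge, neither a global algorithm with a complexity bound nor a hardness result was available for this problem.

The algorithm uses several established ideas. These are low rank approximation of analytic semigroups [10], Krylov type spaces for switched systems [1], proper orthogonal decomposition combined with dynamic programming [18], rounding of states in dynamic programs [15], and shortest path formulations of switching decisions [2]. Certified reduced models for externally determined switching signals are studied in [17]. The main new step is the construction of time dependent spaces of dimension about $\varepsilon^{-\kappa}$ that serve all switching schedules simultaneously. The matching lower bound uses the threshold to force binary decisions, which then interact through the tracking term.

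Section 2 states the problem and the model of computation. Section 3 reduces the problem in three steps to one with a small state space. Section 4 contains the algorithm and Section 5 the lower bound. Section 6 lists limitations and open questions.

## 2. Problem formulation

Let $T>0$ and let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $H=L^2(\Omega)$. Those of $L^2(0,T;H)$ and $L^2(0,T)$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Let $A$ be the Dirichlet realization of $-\sum_{i,j}\partial_i(a_{ij}\partial_j)+a_0$. The coefficients are bounded and measurable, $(a_{ij})$ is symmetric and uniformly elliptic, and $a_0\ge0$. We denote orthonormal eigenfunctions by $\phi_k$. By the min-max principle, the increasingly ordered eigenvalues satisfy
$$c\,k^{2/n}\le\lambda_k\le C\,k^{2/n}.$$

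We fix $\gamma>0$, $y_0\in H_0^1(\Omega)$, actuators $\alpha_1,\dots,\alpha_D\in L^\infty(\Omega)$ and a sensor $Sy=(s,y)$ with $s\in H$. Thresholds $-\infty=\delta_0<\delta_1<\dots<\delta_D=\infty$ define the intervals $R_d=\{x\in\mathbb R:\delta_{d-1}<x\le\delta_d\}$. The problem of [13] reads
$$\min_{u,y}\ J(u,y)=\tfrac12\|y-y_{dis}\|^2+\tfrac\gamma2\|u\|^2\tag{1a}$$
subject to
$$y'(t)+Ay(t)=\alpha_{d(t)}u(t),\qquad y(0)=y_0,\tag{1b}$$
$$Sy(t)\in R_{d(t)},\qquad t\in[0,T].\tag{1c}$$

A pair $(u,y)$ with $u\in L^2(0,T;H)$ is *admissible* if (1b) holds for the mode function $d$ determined by (1c). We denote the infimum by $J^*$ and do not require it to be attained. The system is called *collocated* if $\alpha_ds\ne0$ in $H$ for every $d$.

**Example 1** (cf. [13, Example 1]). Let $A=-\Delta$, $D=2$, $\delta_1=\delta$ and $Sy=\int_\Omega y\,dx$. Let $\alpha_1,\alpha_2$ be the characteristic functions of disjoint nonempty open sets $\Omega_1,\Omega_2\subset\Omega$. This system is collocated.

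**Assumption 1.** We have $s\in\operatorname{dom}(A^\beta)$ for some $\beta>0$. Without loss of generality $1/\beta\in\mathbb N$.

Characteristic functions of Lipschitz subdomains, including $s=1$, satisfy this for every $\beta<1/4$.

**Assumption 2.** The numbers $T$, $\gamma$, $Sy_0$ and $\delta_1,\dots,\delta_{D-1}$ are rational. The numbers $\lambda_k$, $(s,\phi_k)$, $(y_0,\phi_k)$, $(\alpha_d^2\phi_k,\phi_{k'})$ and the integrals of $\phi_k$ over boxes in $\Omega$ with vertices in $l^{-1}\mathbb Z^n$ can be computed with error $1/l$ in time polynomial in $k,k',l$.

This holds in Example 1 if $y_0=0$, the parameters are rational, and $\Omega,\Omega_1,\Omega_2$ are boxes with rational vertices. The intervals used in the experiment of [13] are of this kind.

We fix an integer $m\ge0$, let $\mathcal Y_m$ be the unit ball of $H^m(0,T;H)$, and define $\kappa$ by
$$\frac1\kappa=2m+3+\frac{4m+8}{n}.\tag{2}$$
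An algorithm is a deterministic Turing machine that receives an integer $1/\varepsilon\ge3$ and has access to some $y_{dis}\in\mathcal Y_m$. It may request $\|y_{dis}\|$ or an integral $\int_0^{iT/l}(y_{dis}(t),\phi_k)\,dt$, $0\le i\le l$, with error $1/l$. Such a request is charged $k+l$ steps. Constants $c,C>0$ depend only on the system and on $m$, and they may change from line to line.

We collect some standard estimates. Put $y^0(t)=e^{-tA}y_0$ and $Kf(t)=\int_0^te^{-(t-t')A}f(t')\,dt'$. Since $(0,y^0)$ is admissible, $J^*\le C$. Squaring the equation for $Kf$ and integrating gives the first two of the inequalities
$$\|(Kf)'\|\le\|f\|,\qquad\|AKf\|\le\|f\|,\qquad\|Kf\|\le\|F\|,\quad F(t)=\int_0^tf.\tag{3}$$
The third follows from $Kf=(KF)'$. All three also hold on every interval $(0,t)$. For any measurable $d$, the solution of (1b) therefore satisfies
$$\|y'\|+\|Ay\|+\max_t|y(t)|\le C(1+\|u\|).\tag{4}$$
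Finally, Assumption 1 yields $|Ae^{-tA}s|\le Ct^{\beta-1}$ and
$$(SKf)'(t)=Sf(t)-\int_0^t\big(Ae^{-(t-t')A}s,f(t')\big)\,dt'.\tag{5}$$

## 3. Reformulations

In Sections 3 and 4 both assumptions are in force, $y_{dis}\in\mathcal Y_m$, and $\varepsilon$ is sufficiently small. We first pass to a time grid and then to finitely many eigenfunctions. Both discretizations have polynomial size in $1/\varepsilon$. The exponent $\kappa$ arises in the third step, which reduces the dimension of the state.

### 3.1. Transformation from implicit switching to finitely many schedules

We set
$$q=\varepsilon^{-8/\beta},\qquad\tau=T/(4q^2).$$
The intervals $[i\tau,(i+1)\tau]$ are called *cells*, and a *step function* is constant on the interior of each cell. Let $\mathcal Z$ consist of $Sy_0$, the finite thresholds, and the numbers $iq^{-3}$ with $i\in\mathbb Z$, $|i|\le q^4$.

**Definition 1.** A *schedule* is a pair $(d,\sigma)$ of a step function $d$ with values in $\{1,\dots,D\}$ and a continuous function $\sigma$ that is affine on each cell. We require that $\sigma$ has nodal values in $\mathcal Z$, that $\sigma(0)=Sy_0$, and that $\sigma(t)\in\overline{R_{d(t)}}$ for all $t$.

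Every schedule satisfies $|\sigma'|\le Cq^3$.

**Lemma 1.** *There are a schedule $(\tilde d,\tilde\sigma)$ and a step function $\tilde u$ such that the corresponding solution $\tilde y$ of (1b) satisfies*
$$J(\tilde u,\tilde y)\le J^*+C\varepsilon,\qquad\|(S\tilde y-\tilde\sigma)'\|\le C\varepsilon^2.$$

*Proof.* Choose an admissible pair with $J(u,y)\le J^*+\varepsilon$. Put $\sigma=Sy$ and $f=\alpha_du$. By (4) we have $\|u\|+\|\sigma'\|\le C$.

Divide $[0,T]$ into $q$ major intervals of length $h=T/q$, and let $I=[t^-,t^+]$ be one of them. On $I$ the function $\sigma$ oscillates by at most $C\sqrt h$, so it attains at most one threshold. We partition $I$ into measurable sets $E_1,\dots,E_4$, possibly empty, with $d=d_l$ on $E_l$.

If no threshold is attained, we take $E_1=I$ and let all $d_l$ equal the constant mode on $I$. Otherwise $\sigma(t^0)=\delta$ for a threshold $\delta$ and some $t^0\in I$, and only the two modes adjacent to $\delta$ occur. Put $d_1=d(t^-)$ and $d_4=d(t^+)$. Among the two adjacent modes choose $d_2\ne d_1$ and $d_3\ne d_4$. Split $[t^-,t^0]$ into $E_1,E_2$ and $]t^0,t^+]$ into $E_3,E_4$ according to the mode. The chain rule for $\max\{\sigma,\delta\}$ and $\min\{\sigma,\delta\}$ gives
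$$\int_{E_1}\sigma'=\delta-\sigma(t^-),\qquad\int_{E_2}\sigma'=\int_{E_3}\sigma'=0,\qquad\int_{E_4}\sigma'=\sigma(t^+)-\delta.\tag{6}$$

Since $(1-1/q)h+4\tau=h$, we can divide $I$ into consecutive minor intervals $I_1,\dots,I_4$, each a nonempty union of cells, with $|I_l|\ge(1-1/q)|E_l|$. For scalar or $H$-valued $v$ define
$$\mathcal Tv=\frac1{|I_l|}\int_{E_l}v\quad\text{on }I_l.$$
This operator preserves integrals over major intervals. By the Cauchy–Schwarz inequality, $\|\mathcal T\|^2\le(1-1/q)^{-1}$.

Set $\tilde d=d_l$ on $I_l$, $\tilde u=\mathcal Tu$, and $\tilde\sigma(t)=Sy_0+\int_0^t\mathcal T\sigma'$. By (6) we have $\tilde\sigma(t)\in\overline{R_{\tilde d(t)}}$. The new source is $\alpha_{\tilde d}\tilde u=\mathcal Tf$. The primitive of $\mathcal Tf-f$ vanishes at the ends of all major intervals, so (3) gives $\|\tilde y-y\|\le C/q$. Together with the bound on $\mathcal T$, this proves the cost estimate.

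From $\sigma'=Sf-SAy$ we obtain
$$(\tilde\sigma-S\tilde y)'=SA\tilde y-\mathcal T(SAy).$$
Let $s_\Lambda$ be the spectral projection of $s$ onto the eigenvalues up to $\Lambda=q^{1/4}$. Then $|s-s_\Lambda|\le C\varepsilon^2$ and $|As_\Lambda|\le C\Lambda$. With $\theta(t)=(As_\Lambda,y(t))$, estimate (4) yields
$$\|(\tilde\sigma-S\tilde y)'\|\le C\varepsilon^2+C\Lambda/q+\|\mathcal T\theta-\theta\|.$$
We have $\|\theta'\|+\max|\theta|\le C\Lambda$. Replacing $\theta$ by its averages over the major intervals shows
$$\|\mathcal T\theta-\theta\|\le C\Lambda/q+C\Lambda\|\mathcal T1-1\|.$$
Moreover $\|\mathcal T1-1\|^2=\|\mathcal T1\|^2-T\le C/q$. Hence the defect is at most $C\varepsilon^2+Cq^{-1/4}\le C\varepsilon^2$.

Finally, round the nodal values of $\tilde\sigma$ to nearest points of $\mathcal Z$. This preserves the initial value and the inclusions in $\overline{R_{\tilde d(t)}}$, because $\mathcal Z$ contains $Sy_0$ and the thresholds. It changes $\tilde\sigma'$ by at most $C/q$. $\square$

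For collocated systems, a defect in the sensor velocity can be removed at a cost that does not depend on the number of switches.

**Lemma 2.** *Let the system be collocated, let $d$ be measurable and let $0<t_1\le T$. For every $v\in L^2(0,t_1)$ there is a control $w$ on $(0,t_1)$ with $(SK(\alpha_dw))'=v$ and $\|w\|\le C\|v\|$.*

*Proof.* Take $w=\nu\,\alpha_ds/|\alpha_ds|^2$ with a scalar function $\nu$. By (5) the equation becomes $\nu-V\nu=v$, where $V$ is linear and
$$|V\nu(t)|\le C\int_0^t(t-t')^{\beta-1}|\nu(t')|\,dt'.$$
In the norm $\|e^{-at}\nu\|$, Young's inequality bounds $V$ by $Ca^{-\beta}$. For a fixed large $a$ this is at most $1/2$, and the Neumann series proves the claim. $\square$

**Lemma 3.** *Let the system be collocated, let $(d,\sigma)$ be a schedule, and let $y$ solve (1b) for $d$ and some $u$. Then there is an admissible pair $(u_1,y_1)$ with*
$$\|u_1-u\|+\|y_1-y\|\le C\big(\|(Sy-\sigma)'\|+\varepsilon\big).$$
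*In $]0,T]$, the function $Sy_1$ meets the thresholds only at the switching times of $d$. It crosses them transversally, i.e., its one-sided derivatives there have a positive product.*

*Proof.* At a switching time, $\sigma$ equals the common threshold of the two modes involved. Choose a continuous piecewise affine $\sigma^\circ$ that agrees with $\sigma$ at $0$ and at the switching times, and lies in the interior of $R_{d(t)}$ at all other times.

For $0<\theta\le1$, the function $\sigma_1=(1-\theta)\sigma+\theta\sigma^\circ$ has the same properties. Since it is piecewise affine, its crossings are transversal. Take $\theta$ so small that $\|\sigma_1'-\sigma'\|\le\varepsilon$, and apply Lemma 2 with $v=(\sigma_1-Sy)'$. The control $u_1=u+w$ gives $Sy_1=\sigma_1$. $\square$

### 3.2. A penalty approach and spectral truncation

For a schedule and a control $u$, let $y$ solve (1b) and define
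$$\Phi=J(u,y)+\frac1{2\varepsilon^2}\|(Sy-\sigma)'\|^2.$$
We penalize the derivative of the mismatch because this is the quantity that enters Lemma 3.

Put $M=\varepsilon^{-n/\beta}$ and let $P$ be the orthogonal projection onto $H_M=\operatorname{span}\{\phi_1,\dots,\phi_M\}$, which we identify with $\mathbb R^M$. Then $\lambda_M\le q$ and $|s-Ps|+\lambda_{M+1}^{-1}\le C\varepsilon^2$. Let $\Phi_P$ arise from $\Phi$ by replacing $y$ with $Py$. The triangle inequality and (4) give
$$\big|\sqrt\Phi-\sqrt{\Phi_P}\big|\le C\varepsilon(1+\|u\|).\tag{7}$$

In the rest of this section, $K$ and its adjoint $K^*$ act on $L^2(0,T;H_M)$. Let $\mathcal X$ be the subspace of step functions and let $\mathcal A$ be the orthogonal projection onto $\mathcal X$, which averages over cells. We introduce
$$B_d=P\alpha_d^2P,\qquad(\mathcal Bp)(t)=B_{d(t)}p(t),\qquad\mathcal Lf=(SKf)'.$$
The operator $\mathcal B$ is positive semidefinite, and $\|\mathcal B\|+\|\mathcal L\|\le C$. The data enter through
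$$r=y_{dis}-Py^0,\qquad g=\gamma^{-1}K^*Pr,\qquad\bar g=\mathcal Ag,\qquad G=\mathcal B\bar g,\qquad b=\sigma'-(SPy^0)'.$$
Note that $\bar g$ does not depend on the schedule and that $\|\bar g\|+\|G\|\le C$.

For $w\in\mathcal X$ consider the control
$$u=\alpha_d(\bar g+w).\tag{8}$$
Then $Py=Py^0+K(\mathcal Bw+G)$. Completing the square gives $\Phi_P=c(d)+\Psi(w)$, where
$$c(d)=\tfrac12\|r\|^2-\tfrac\gamma2\langle\mathcal B\bar g,\bar g\rangle,$$
$$\Psi(w)=\tfrac\gamma2\langle\mathcal Bw,w\rangle+\tfrac12\|K(\mathcal Bw+G)\|^2+\tfrac1{2\varepsilon^2}\|\mathcal L(\mathcal Bw+G)-b\|^2.\tag{9}$$
We have $|c(d)|\le C$, and $\sqrt\Psi$ is Lipschitz continuous in $w$ with constant $C/\varepsilon$.

**Lemma 4.**

i) *Some schedule satisfies $c(d)+\inf_{\mathcal X}\Psi\le J^*+C\varepsilon$.*

ii) *If $c(d)+\Psi(w)\le J^*+1$, then the control (8) satisfies $|\Phi-c(d)-\Psi(w)|\le C\varepsilon$.*

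*Proof.* By (7), the schedule and control of Lemma 1 satisfy $\Phi_P\le J^*+C\varepsilon$. On each cell, project the control orthogonally onto $\alpha_dH_M$. This leaves $P(\alpha_du)$ unchanged and does not increase $\|u\|$. The result has the form (8), which proves i). In ii) we have $\|u\|\le C$, so (7) applies. $\square$

### 3.3. Reduction to spaces that are independent of the schedule

Put $\eta=q^{-10}$. Choose an integer $N$, set $\lambda=\lambda_{N+1}$, and choose a multiple $L$ of $\tau$, such that
$$1\le\frac{N\varepsilon^\kappa}{\log^2(1/\varepsilon)}\le2,\qquad\log(1/\eta)\le\lambda L\le2\log(1/\eta).$$
This is possible because $N=o(M)$ and $\lambda\tau\le C/q$. We have $L\le CN^{-2/n}\log(1/\varepsilon)$, and (2) gives
$$L^{2m+4}N^{-2m-3}\le C\varepsilon,\qquad\lambda^{-1}=o(\varepsilon^{2\kappa/n}),\qquad e^{-\lambda L}\le\eta.\tag{10}$$
Divide $[0,T]$ into consecutive *windows* $W_j$ of length $L$, of which the last may be shorter. The reduced spaces are built from two ingredients.

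The first is a small family of matrices that approximates the semigroup. Let $\hat A$ be a positive rational diagonal matrix within $\eta$ of $A|_{H_M}$. Let $\mathcal F$ consist of the nonzero matrices
$$\hat A^{\,i}\,\mathbf 1_{[2^l,2^{l+1}[}(\hat A),\qquad l\in\mathbb Z,\quad0\le i\le\log_3(1/\eta).$$
There are at most $C\log^2q$ of them, and their span contains the identity. For $t\ge0$, the function $x\mapsto e^{-tx}$ is bounded by $1$ on the complex disc whose center and radius both equal $3\cdot2^{l-1}$. By Cauchy's estimate, the $i$-th term of its Taylor series at that center is at most $3^{-i}$ in modulus on $[2^l,2^{l+1}]$. Hence, in operator norm,
$$\operatorname{dist}\big(e^{-tA}|_{H_M},\operatorname{span}\mathcal F\big)\le C\eta\qquad(0\le t\le2T).\tag{11}$$

The second ingredient is a proper orthogonal decomposition of the possible forcing terms. Put $N_1=D(m+3)N$ and
$$\Gamma_j=\sum_{d=1}^D\int_{W_j}(B_d\bar g(t))(B_d\bar g(t))^\top dt.$$
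Denote the eigenvalues of $\Gamma_j$ by $\mu_{j,1}\ge\mu_{j,2}\ge\dots$. Choose a subspace $U_j\subset H_M$ with a rational basis and dimension at most $2N_1$ such that
$$(\Gamma_jx,x)\le\varrho_j^2|x|^2\quad\text{for }x\perp U_j,\qquad\varrho_j^2:=\mu_{j,2N_1+1}+\eta.\tag{12}$$
It suffices to take the leading vectors of an approximate spectral decomposition with backward error a small multiple of $\eta$. This can be computed in polynomial time, for instance by Jacobi's method [12]. No spectral gap is needed.

Let $V_j^0$ be spanned by $U_j$, by $\phi_1,\dots,\phi_N$, and by rational $\eta$-approximations of $Ps$ and $APs$. With rational $\eta$-approximations $\hat B_d$ of $B_d$, define
$$V_j^{i+1}=\sum_{|j'-j|\le1}\ \sum_{X\in\mathcal F\cup\{\hat B_1,\dots,\hat B_D\}}XV_{j'}^i.$$
These spaces increase with $i$. We only use levels $i\le k+4$, where
$$k=6n/\kappa$$
is a fixed integer multiple of $3$. Each level multiplies the maximal dimension by at most $C\log^2q$. Therefore
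$$\dim V_j^{k+4}\le\varepsilon^{-\kappa}\log^C(1/\varepsilon).\tag{13}$$
Let $\mathcal V_i$ be the space of square integrable functions with values in $V_j^i$ on each $W_j$. The orthogonal projection $\Pi_i$ onto $\mathcal V_i$ acts pointwise in time and commutes with $\mathcal A$.

**Lemma 5.** *For $f\in\mathcal V_i$ and $t\in\overline{W_j}$ we have*
$$\operatorname{dist}\big(Kf(t),V_j^{i+1}\big)\le C\eta\|f\|.\tag{14}$$
*For every schedule and every $\mathcal O\in\{K,K^*,\mathcal B\}$,*
$$\|(I-\Pi_{i+1})\mathcal O\Pi_i\|\le C\eta,\qquad\|(I-\Pi_0)K^*\|\le\lambda^{-1},\qquad\|(I-\Pi_1)\mathcal L^*\|\le Cq\eta.\tag{15}$$

*Proof.* Consider the integrand $e^{-(t-t')A}f(t')$ of $Kf(t)$. If $t'\in W_{j-1}\cup W_j$, then by (11) it lies within $C\eta|f(t')|$ of $V_j^{i+1}$. For earlier $t'$ we have $t-t'\ge L$, so it lies within $\eta|f(t')|$ of $\operatorname{span}\{\phi_1,\dots,\phi_N\}\subset V_j^0$. This proves (14) and the first estimate in (15) for $K$. For $K^*$ we reverse time, and for $\mathcal B$ the estimate follows from the definition of $V_j^{i+1}$.

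The second estimate holds because $V_j^0$ contains the first $N$ eigenfunctions, and on their orthogonal complement $e^{-tA}$ has norm at most $e^{-\lambda t}$. For the third, write $\mathcal L^*\mu=\mu Ps-K^*(\mu APs)$. Now use the definition of $V_j^0$, the first estimate, and $|APs|\le Cq$. $\square$

The next lemma determines the exponent.

**Lemma 6.** *For every schedule and every level $i$ we have $\|K(I-\Pi_i)G\|^2\le C\varepsilon$.*

*Proof.* We first estimate the numbers $\varrho_j$. Extend $y_{dis}$ to a function $\check y\in H^m(\mathbb R;H)$ of norm at most $C$, and put
$$\check g(t)=\int_t^\infty e^{-(t'-t)A}P\check y(t')\,dt'.$$
The Fourier multiplier $i\omega(A-i\omega)^{-1}$ has norm at most $1$. Hence $\|\check g^{(m+1)}\|\le C$, and also $|\check g(T)|\le C$. Furthermore
$$\gamma g(t)=\check g(t)-e^{-(T-t)A}\check g(T)-\int_t^Te^{-(2t'-t)A}Py_0\,dt'.$$

Divide each window into $N$ equal parts and replace $\check g$ on each part by a Taylor polynomial of degree $m$. The error in $L^2(0,T;H)$ is at most $C(L/N)^{m+1}$, and $(m+1)N$ coefficient vectors occur per window. By (11), the other two terms lie within $C\eta$ of a fixed space of dimension at most $2|\mathcal F|\le2N$. Averaging over cells does not increase the $L^2$ distance from these spaces.

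Applying the $D$ matrices $B_d$, we obtain spaces $X_j$ of dimension at most $N_1$ with
$$\sum_j\sum_{d=1}^D\int_{W_j}\operatorname{dist}(B_d\bar g(t),X_j)^2\,dt\le C(L/N)^{2m+2}+C\eta^2.$$
The $j$-th summand is the trace of the compression of $\Gamma_j$ to $X_j^\perp$. It is therefore at least $\sum_{l>N_1}\mu_{j,l}\ge N_1\mu_{j,2N_1+1}$. There are at most $C/L$ windows, so (10) gives
$$L^2\sum_j\varrho_j^2\le CL^{2m+4}N^{-2m-3}+C\eta\le C\varepsilon.\tag{16}$$

Now let $\varphi=(I-\Pi_i)G$ and let $I'\subset W_j$ be an interval. For a unit vector $x$, let $x^\perp$ be its projection onto $(V_j^i)^\perp$. Since $x^\perp\perp U_j$, the Cauchy–Schwarz inequality and (12) yield
$$\Big|\Big(\int_{I'}\varphi\,dt,\,x\Big)\Big|=\Big|\int_{I'}(B_{d(t)}\bar g(t),x^\perp)\,dt\Big|\le\sqrt L\,\varrho_j.$$
This bound holds whatever the mode function is. By the last inequality in (3), the part of $\varphi$ supported in $W_{j-1}\cup W_j$ contributes at most $\sqrt2L(\varrho_{j-1}+\varrho_j)$ to $\|K\varphi\|_{L^2(W_j;H)}$.

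The values of $\varphi$ are orthogonal to $\phi_1,\dots,\phi_N$. Hence all earlier windows together contribute at most $e^{-\lambda L}\int_0^T|\varphi|\le C\eta$ to $|K\varphi(t)|$. Squaring, summing over $j$ and using (16) completes the proof. $\square$

Let $\hat\Psi$ be the functional (9) with $G$ replaced by $\Pi_{k+3}G$.

**Lemma 7.**

i) *If a schedule satisfies $c(d)+\inf_{\mathcal X}\Psi\le J^*+1$, then there is $w\in\mathcal X\cap\mathcal V_k$ with $\|w\|\le C/\varepsilon$ and $\Psi(w)\le\inf_{\mathcal X}\Psi+C\varepsilon$.*

ii) *For every schedule and every $w\in\mathcal X\cap\mathcal V_k$ with $\max_t|w(t)|\le q^2$, we have $|\Psi(w)-\hat\Psi(w)|\le C\varepsilon$.*

*Proof.* Write $G^0=\Pi_0G$ and $G^1=G-G^0$.

i) Let $\Psi^0$ arise from (9) by replacing $G$ with $G^0$ in the second term only. Define $w^0\in\mathcal X$ by the linear equation
$$\gamma w^0=-\mathcal A\big[K^*K(\mathcal Bw^0+G^0)+\mathcal L^*\mu\big],\qquad\mu=\varepsilon^{-2}\big(\mathcal L(\mathcal Bw^0+G)-b\big).\tag{17}$$
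Its operator is $\gamma I$ plus a product of two positive semidefinite operators on the finite-dimensional space $\mathcal X$, so it is invertible. Applying $\mathcal B$ to (17) shows that $w^0$ is a critical point of the convex quadratic functional $\Psi^0$.

The difference $\Psi(w)-\Psi^0(w)$ equals $\langle K\mathcal Bw,KG^1\rangle$ up to a constant. Hence, for all $w\in\mathcal X$,
$$\Psi(w)-\Psi(w^0)\ge\tfrac12\|K\mathcal B(w-w^0)\|^2+\langle K\mathcal B(w-w^0),KG^1\rangle\ge-\tfrac12\|KG^1\|^2.$$
By Lemma 6, $\Psi(w^0)\le\inf\Psi+C\varepsilon\le C$. From (9) we conclude $\|\mathcal Bw^0\|\le C$ and $\|\mu\|\le C/\varepsilon$. Then (17) gives $\|w^0\|\le C/\varepsilon$.

It remains to show that $w^0$ is close to $\mathcal V_k$. Put $e_i=\|(I-\Pi_i)w^0\|$. Apply $I-\Pi_{i+3}$ to the first equation in (17), and split $w^0=\Pi_iw^0+(I-\Pi_i)w^0$ in the term $K^*K\mathcal Bw^0$. By (15) and (10),
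$$e_{i+3}\le C\lambda^{-1}e_i+C\eta(1+\|w^0\|)+Cq\eta\|\mu\|\le\varepsilon^{2\kappa/n}e_i+Cq^2\eta.$$
After $k/3=2n/\kappa$ steps we obtain $e_k\le\varepsilon^4e_0+Cq^2\eta\le C\varepsilon^2$. The Lipschitz bound for $\sqrt\Psi$ shows that $w=\Pi_kw^0$ has the required properties.

ii) Put $G^2=(I-\Pi_{k+3})G$ and $f=\mathcal Bw+G^0$. Twice the difference of the second terms of $\Psi$ and $\hat\Psi$ equals
$$2\langle K^*Kf,G^2\rangle+\|KG^1\|^2-\|K(G^1-G^2)\|^2.$$
By (15), $K^*Kf$ lies within $Cq^2\eta$ of $\mathcal V_{k+3}$, and $G^2$ is orthogonal to this space. Thus the first summand is $O(q^2\eta)$. The others are $O(\varepsilon)$ by Lemma 6.

In the penalty terms, the residuals have norm at most $Cq^3$ and differ by $\|\mathcal LG^2\|\le Cq\eta$. Since $\varepsilon^{-2}\le q$, these terms differ by at most $Cq^5\eta\le C\varepsilon$. $\square$

## 4. Algorithm

The reduced functional is additive in time. Indeed, let $z$ solve
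$$z'+Az=\mathcal Bw+\Pi_{k+3}G,\qquad z(0)=0.\tag{18}$$
Then $c(d)+\hat\Psi(w)$ equals $\frac12\|r\|^2$ plus the integral over $[0,T]$ of
$$\tfrac\gamma2(B_dw,w)-\tfrac\gamma2(B_d\bar g,\bar g)+\tfrac12|z|^2+\tfrac1{2\varepsilon^2}|Sz'-b|^2.\tag{19}$$
On a given cell, the right side of (18) is constant and is determined by the values of $d$ and $w$ on that cell.

Let $V\subset H_M$ be a subspace of dimension $p$ with a rational basis. Gram–Schmidt orthogonalization and rescaling give an orthogonal rational basis with lengths between $\eta/(2p)$ and $\eta/p$. Let $\operatorname{Lat}(V)$ be the lattice it generates. Every point of $V$ lies within $\eta/2$ of this lattice, and at most $q^{Cp}$ lattice points have norm at most $q^3$.

**Algorithm 1.** Compute the spaces $V_j^i$. Build a layered graph, starting from the node $(0,Sy_0,0)$, as follows.

1. For $i=0,\dots,4q^2-1$, let $W_j$ be the window containing the cell $[i\tau,(i+1)\tau]$. Run through all nodes $(i,\sigma^-,z^-)$, all modes $d$ and values $\sigma^+\in\mathcal Z$ with $\sigma^-,\sigma^+\in\overline{R_d}$, and all $w\in\operatorname{Lat}(V_j^k)$ with $|w|\le q^2$. For each choice:

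   a) Solve the differential equation in (18) on the cell with initial value $z^-$.

   b) Project the final value onto $V_j^{k+4}$ and choose $z^+\in\operatorname{Lat}(V_j^{k+4})$ within $\eta$ of the projection.

   c) Insert an arc to $(i+1,\sigma^+,z^+)$. Its weight is the integral of (19) over the cell with $\sigma'=(\sigma^+-\sigma^-)/\tau$, computed with error $\eta$.

2. Find a shortest path to the last layer.

3. Return its schedule $(d,\sigma)$ and the control (8), with $\bar g$ rounded to accuracy $\eta$. Also return the number $J_\varepsilon$, which is the length of the path plus an $\eta$-approximation of $\frac12\|r\|^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $y_{dis}\in\mathcal Y_m$, Algorithm 1, run with a fixed small multiple of $\varepsilon$, stops after at most*
$$\exp\big(C\varepsilon^{-\kappa}\log^C(1/\varepsilon)\big)$$
*steps. Its output has the following properties.*

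i) *The mode function has at most $\varepsilon^{-C}$ switches, and the solution $y$ of (1b) satisfies*
$$J(u,y)\le J^*+\varepsilon,\qquad\operatorname{dist}\big(Sy(t),R_{d(t)}\big)\le\varepsilon\quad\text{for all }t\in[0,T].$$

ii) *If the system is collocated, then $|J_\varepsilon-J^*|\le\varepsilon$. The correction of Lemma 3 turns the output into an admissible pair for (1) with cost at most $J^*+\varepsilon$ and finitely many switches, all of them transversal.*

*Proof.* It suffices to prove the estimates with $C\varepsilon$ in place of $\varepsilon$.

Paths to the last layer correspond to all choices of a schedule and a lattice-valued $w\in\mathcal X\cap\mathcal V_k$ with $\max|w|\le q^2$. Fix a path, let $z_i$ be its lattice states, and let $z$ solve (18). The source in (18) has norm at most $Cq^2$ and lies within $Cq^2\eta$ of $\mathcal V_{k+3}$. By (14), $z(t)$ lies within $Cq^2\eta$ of $V_j^{k+4}$ on $\overline{W_j}$. The semigroup and the projections are contractions, so
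$$|z_{i+1}-z((i+1)\tau)|\le|z_i-z(i\tau)|+Cq^2\eta.$$

The cellwise solutions of step a) therefore differ from $z$ by at most $Cq^4\eta$. Since $\lambda_M\le q$, their derivatives differ from $z'$ by at most $Cq^5\eta$. We also have $\max|z|\le Cq^2$, $\|Sz'-b\|\le Cq^3$ and $\varepsilon^{-2}\le q$. Consequently the length of the path differs from the integral of (19) by at most $Cq^9\eta\le C\varepsilon$. With Lemma 7 ii), every path satisfies
$$\big|\text{length}+\tfrac12\|r\|^2-c(d)-\Psi(w)\big|\le C\varepsilon.\tag{20}$$

Take the schedule of Lemma 4 i) and the function $w$ of Lemma 7 i), and round the values of $w$ to the lattices. This changes $\Psi$ by at most $C\eta/\varepsilon$. Afterwards $\max|w|\le C\varepsilon^{-1}\tau^{-1/2}\le q^2$, so we have obtained a path. By (20), $J_\varepsilon\le J^*+C\varepsilon$.

Now apply (20) and Lemma 4 ii) to the shortest path. The final rounding of $\bar g$ changes $\Phi$ by at most $C\eta/\varepsilon$. Hence the output satisfies
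$$J(u,y)+\tfrac1{2\varepsilon^2}\|(Sy-\sigma)'\|^2\le J_\varepsilon+C\varepsilon\le J^*+C\varepsilon.$$
In particular $\|(Sy-\sigma)'\|\le C\varepsilon$. Since $Sy(0)=\sigma(0)$, assertion i) follows. In the collocated case, Lemma 3 gives
$$J^*\le J(u_1,y_1)\le J(u,y)+C\varepsilon\le J_\varepsilon+C\varepsilon\le J^*+C\varepsilon,$$
which proves ii).

We finally count the steps. Integration by parts expresses $\bar g$ and $\|r\|$ through $\|y_{dis}\|$ and the primitives of the first $M$ coefficients of $y_{dis}$. These primitives are uniformly Hölder continuous, and their grid values can be requested. Thus $\bar g$, $\|r\|$, the matrices $\Gamma_j$ and each arc can be computed to the required accuracy in time polynomial in $1/\varepsilon$.

The spaces $V_j^i$ are generated by polynomially many rational vectors of polynomial bit length. Their orthogonal bases and projections are computed exactly in polynomial time. All states in the graph have norm at most $q^3$, so the number of arcs is at most $q^{C\max_j\dim V_j^{k+4}}$. A shortest path in a layered graph is found in time polynomial in the size of the graph. The bound now follows from (13). $\square$

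## 5. Hardness results

In this section we consider Example 1 with $\delta=0$ and $y_0=0$, under Assumption 2. For a multigraph $\mathcal G$ without loops, let $\operatorname{mc}(\mathcal G)$ be the largest number of edges in a cut.

We assign a short time interval to each vertex. During that interval the desired state drives the sensor away from the threshold, equally cheaply in either direction. The chosen direction decides in which control region the incident edges leave a trace. Two traces of one edge cost less when they lie in different regions.

**Lemma 8.** *There is a constant $C$ such that the following holds for every fixed, sufficiently small rational $\vartheta>0$. From a loopless multigraph $\mathcal G$ with $N$ vertices and at most $N$ edges, one can compute in polynomial time a piecewise polynomial $y_{dis}\in\mathcal Y_m$ with rational data, and rational numbers $c_*$ and $\Theta\ge c(\vartheta)N^{-1/\kappa}$, such that*
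$$\Big|J^*-c_*+\frac{\Theta}{2N}\operatorname{mc}(\mathcal G)\Big|\le C\vartheta\Theta.$$
*The Lipschitz constant of $y_{dis}$ is bounded by a polynomial in $N$.*

*Proof.* Constants $C$ in this proof do not depend on $\vartheta$ or $N$. Let $E$ be the edge set and $n_i$ the degree of vertex $i$. We first construct a desired state and normalize it at the end.

*Construction.* Put
$$\ell=\frac{\vartheta}{\lceil N^{1/n}\rceil},\qquad t_*=\vartheta^2\ell^2<T,\qquad h=\frac{t_*}N.$$
All profile functions below are fixed, compactly supported piecewise polynomials of class $C^{m+5}$ with rational data.

In each $\Omega_d$ fix two disjoint closed cubes with rational vertices, all four congruent. The first carries a function $\zeta_d$ with integral $1$, where $\zeta_2$ is a translate of $\zeta_1$. The second contains $N$ cubes of side $\ell$ with disjoint interiors. Assign one of them to each edge $e$, and let $\chi_{e,d}$ be a fixed nonzero profile on the unit cube, transported to this small cube.

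Put $\psi_{e,d}=-\Delta\chi_{e,d}$ and $Z=|\nabla\chi_{e,d}|^2$. Then $Z$ is a constant multiple of $\ell^{n-2}$, and
$$S\psi_{e,d}=0,\qquad|\chi_{e,d}|^2\le CZ\ell^2,\qquad|\psi_{e,d}|^2\le CZ\ell^{-2},\qquad|\Delta\psi_{e,d}|^2\le CZ\ell^{-6}.$$

Fix $\omega\ge0$ with support in $]0,1[$ and $\omega=1$ on $[\frac13,\frac23]$. Fix $\pi\ge0$ with support in $[\frac13,\frac23]$ and integral $1$. Vertex $i$ is assigned the interval $T_i=[(i-1)h,ih]$ and the functions
$$\omega_i(t)=\omega(t/h-i+1),\qquad\pi_i(t)=h^{-1}\pi(t/h-i+1).$$
Choose a rational $a>0$ with $Zh\le\vartheta^2a^2\le4Zh$. Then $aN\le2\ell\sqrt{ZN}$. Define
$$\rho=a\sum_in_i\omega_i,\qquad g_d=(-1)^d\rho'\,\zeta_d+\sum_i\pi_i\sum_{e\ni i}\psi_{e,d},\qquad y_{dis}=\gamma(-\partial_t-\Delta)(g_1+g_2).$$

We have $K^*y_{dis}=\gamma(g_1+g_2)$, $Sg_d=(-1)^d\rho'$ and $|g_1(t)|=|g_2(t)|$. For a measurable mode function, write $g_*(t)=g_{d(t)}(t)$ and $w=u-g_*$. Completing the square gives
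$$J(u,y)=c_1+\tfrac12\|y\|^2+\tfrac\gamma2\|w\|^2,\qquad y=Kg_*+K(\alpha_dw).\tag{21}$$
Here $c_1=\frac12\|y_{dis}\|^2-\frac\gamma2\|g_1\|^2$ is rational and independent of $d$.

*Estimates for an arbitrary mode function.* Let $x_{i,l}$ be the integral of $\pi_i$ over $\{t:d(t)=l\}$, for $l=1,2$. For an edge $e$ joining $i$ and $j$, put $c_{e,l}=x_{i,l}+x_{j,l}\in[0,2]$. Define
$$X=\sum_{e,l}c_{e,l}\chi_{e,l},\qquad y^\circ(t)=e^{-tA}AX.$$
We claim that
$$\|Kg_*-y^\circ\|\le C\vartheta\sqrt{ZN}.\tag{22}$$
The first summand of $g_*$ contributes at most $C\|\rho'\|_{L^1}\le CaN\le C\vartheta\sqrt{ZN}$. Let $f$ be the second summand and $F$ its primitive. Then $F-AX$ vanishes after $t_*$, and it is at all times a combination of the $\psi_{e,l}$ with coefficients in $[-2,0]$. Since $Kf-y^\circ=(K(F-AX))'$, estimate (3) gives
$$\|Kf-y^\circ\|\le\|F-AX\|\le C\sqrt{t_*ZN}/\ell=C\vartheta\sqrt{ZN}.$$
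This proves (22).

The $\chi_{e,l}$ have essentially disjoint supports, so $|X|^2\le C\ell^2ZN$ and
$$\tfrac12\|y^\circ\|^2=\tfrac14(AX,X)-\tfrac14|A^{1/2}e^{-TA}X|^2=\tfrac Z4\sum_{e,l}c_{e,l}^2+O(\ell^2ZN).\tag{23}$$
If the $x_{i,l}$ belong to $\{0,1\}$ at both ends of $e$, then $\frac14\sum_lc_{e,l}^2$ equals $\frac12$ for different modes and $1$ for equal modes. Moreover, by (3),
$$|\langle y^\circ,K(\alpha_dw)\rangle|=|\langle e^{-\cdot A}X,AK(\alpha_dw)\rangle|\le C\ell\sqrt{ZN}\,\|w\|.\tag{24}$$

We next consider the sensor. The function $1-e^{-tA}1$, extended by zero to $t<0$, solves the heat equation in $\Omega\times\mathbb R$ in the sense of distributions. It is therefore smooth, and $Ae^{-tA}1$ is bounded on the four fixed cubes uniformly for $t\in\,]0,T]$. By (5), the function $\xi=(SKg_*)'-Sg_*$ satisfies
$$|\xi(t)|\le C\int_0^{t_*}\!\!\int_\Omega|g_*|\,dx\,dt'\le C(aN+N\ell^{n-2})\le C\sqrt{ZN}/\ell,$$
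where we used $N\ell^n\le1$. Hence
$$\|\xi\|_{L^2(0,t_*)}\le C\vartheta\sqrt{ZN}.\tag{25}$$

*Upper bound for $J^*$.* Let $l_1,\dots,l_N\in\{1,2\}$ describe a maximum cut. On $[0,t_*]$ put $\sigma=a\sum_i(-1)^{l_i}n_i\omega_i$, and determine $d$ by $\sigma(t)\in R_{d(t)}$. Then $d=l_i$ wherever $n_i\omega_i>0$. Elsewhere $\sigma'$, $g_1$ and $g_2$ vanish. Thus $\sigma'=Sg_*$.

Lemma 2 with $v=-\xi$ provides $w$ with $Sy=\sigma$ on $[0,t_*]$, and $\|w\|\le C\vartheta\sqrt{ZN}$ by (25). After $t_*$ we set $u=w=0$. The mode then has no influence on the state, so the pair is admissible. From (21)–(23) we obtain
$$J^*\le c_1+Z\big(|E|-\tfrac12\operatorname{mc}(\mathcal G)\big)+C\vartheta ZN.\tag{26}$$

*Lower bound for $J^*$.* By (21) and (26) it suffices to consider admissible pairs with $\|w\|^2\le CZN$. Put $\sigma=Sy$ and $v=\xi+(SK(\alpha_dw))'$. By (3) and (25), $\|v\|^2_{L^2(0,t_*)}\le CZN$. The switching rule says that $d=2$ exactly where $\sigma>0$. Hence, almost everywhere,
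$$|\sigma|'=(-1)^d\sigma'=\rho'+(-1)^dv.$$

Call vertex $i$ *undecided* if $\sigma$ has a zero in the middle third of $T_i$. Integrating from the left end of $T_i$ to this zero gives $an_i\le\int_{T_i}|v|$. It follows that
$$\sum_{i\text{ undecided}}n_i\le\sum_{i\text{ undecided}}n_i^2\le\frac h{a^2}\|v\|^2_{L^2(0,t_*)}\le C\vartheta^2N.$$

At every other vertex the mode is constant on the support of $\pi_i$. These modes define a cut once the undecided vertices are assigned arbitrarily. At most $C\vartheta^2N$ edges have an undecided end, so
$$\tfrac14\sum_{e,l}c_{e,l}^2\ge|E|-\tfrac12\operatorname{mc}(\mathcal G)-C\vartheta^2N.$$
By (22) and (24),
$$\|y\|^2\ge\|y^\circ\|^2+2\langle y^\circ,y-y^\circ\rangle\ge\|y^\circ\|^2-C\vartheta ZN.$$
Together with (21) and (23), this proves
$$J^*\ge c_1+Z\big(|E|-\tfrac12\operatorname{mc}(\mathcal G)\big)-C\vartheta ZN.\tag{27}$$

*Normalization.* We have $h\le\ell^2$, $\sum_in_i\le2N$ and $\sum_in_i^2\le4N^2$. The scalings of the profiles therefore give
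$$\|y_{dis}\|^2_{H^m(0,T;H)}\le Ch^{-2m-3}\big(ZN\ell^{-2}+a^2N^2\big)\le C_1ZN\,h^{-2m-3}\ell^{-2}.$$
Choose a rational $\varsigma>0$ such that $\Theta=\varsigma^2ZN$ satisfies $\frac14\le C_1\Theta h^{-2m-3}\ell^{-2}\le1$. Then $\varsigma y_{dis}\in\mathcal Y_m$, and
$$\Theta\ge c\,h^{2m+3}\ell^2=c\,\vartheta^{4m+6}\ell^{4m+8}N^{-2m-3}\ge c(\vartheta)N^{-1/\kappa}.$$
Since $\delta=0$ and $y_0=0$, the admissible set is a cone. Multiplying $y_{dis}$ by $\varsigma$ thus multiplies $J^*$ by $\varsigma^2$. The claim follows from (26) and (27) with $c_*=\varsigma^2(c_1+Z|E|)$. The Lipschitz bound and the polynomial construction time are read off from the formulas. $\square$

We need two results from complexity theory.

The first combines Dinur's PCP theorem of quasi-linear size [9] with the linear-size gap-preserving reductions to Max-Cut of Papadimitriou and Yannakakis [19]. There are constants $\vartheta_0,c_0>0$ and a polynomial time map with the following property. It takes a 3-SAT formula with $r\ge2$ clauses to a number $k_0$ and a loopless multigraph $\mathcal G$ with $N\le Cr\log^{c_0}r$ vertices and at most $N$ edges. If the formula is satisfiable, then $\operatorname{mc}(\mathcal G)\ge k_0$. Otherwise $\operatorname{mc}(\mathcal G)\le k_0-\vartheta_0N$.

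The second concerns ETH, which asserts that for some $c>0$, 3-SAT with $p$ variables cannot be decided in time $O(2^{cp})$. By the sparsification lemma [16], ETH also excludes time $2^{o(r)}$ in the number $r$ of clauses.

**Theorem 2.** *Fix $n\ge1$, $m\ge0$ and a system as in Example 1 with $\delta=0$ and $y_0=0$ that satisfies Assumption 2.*

i) *It is NP-hard to compute $J^*$ within $\varepsilon$, given $1/\varepsilon$ in unary and a piecewise polynomial $y_{dis}\in\mathcal Y_m$ with rational data.*

ii) *Under ETH there is $c>0$ such that no algorithm computes $J^*$ within $\varepsilon$ for all $y_{dis}\in\mathcal Y_m$ in $\exp\big(O(\varepsilon^{-\kappa}/\log^c(1/\varepsilon))\big)$ steps.*

*Proof.* Given a formula, construct $\mathcal G$ and apply Lemma 8. Choose an integer $1/\varepsilon$ of order $N^{1/\kappa}$ with $\varepsilon\le\vartheta\Theta$. An $\varepsilon$-approximation of $J^*$ determines $\operatorname{mc}(\mathcal G)$ within $C\vartheta N$. For a fixed small $\vartheta$ this error is less than $\vartheta_0N/2$, so satisfiability is decided. This proves i).

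For ii) we must also answer the requests of the algorithm. The desired state has a polynomial Lipschitz constant and can be approximated by functions that are constant on the boxes of a uniform grid. By Assumption 2, each request is therefore answered in time polynomial in $N$ and in the number of steps charged for it. An algorithm as in ii) would decide satisfiability in time $\exp(O(N/\log^cN))$, apart from the polynomial time of the reduction. For $c>c_0$ this is $2^{o(r)}$, contradicting ETH. $\square$

The systems of Theorem 2 are collocated and satisfy Assumption 1. Combining the two theorems gives the exact exponent.

**Corollary 1.** *Assume ETH and let the system be as in Theorem 2. Then $\kappa$ is the infimum of all $\kappa'>0$ for which $J^*$ can be computed within $\varepsilon$ in time $\exp(O(\varepsilon^{-\kappa'}))$, uniformly on $\mathcal Y_m$.*

**Remark 1.** The hardness is caused by the rule (1c). If $d$ may be chosen freely, the usual relaxation argument, cf. [7] and [14], identifies the infimum with that of the convex problem
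$$\min\ \tfrac12\|y-y_{dis}\|^2+\tfrac\gamma2\int_0^T\Big(\sum_d|u_d(t)|\Big)^2dt,\qquad y'+Ay=\sum_d\alpha_du_d,\quad y(0)=y_0.$$
Indeed, every switched control is feasible here with the same cost. Conversely, average the $u_d$ over intervals of length $h$, and use the modes one after another for times proportional to the norms of these averages, preserving the integrals. The control cost does not increase, and by (3) the state changes by $O(h)$. After spectral truncation, a convex program of size polynomial in $1/\varepsilon$ remains.

## 6. Conclusion

Under Assumptions 1 and 2, we gave a global algorithm for linear parabolic control with implicit switching, with exact feasibility for collocated systems. For the heat equation of Example 1 with zero threshold and initial state, the problem is NP-hard, and under ETH the exponent of the algorithm is optimal. In particular, unless P = NP, no reformulation of (1) yields a general global method whose running time is polynomial in $1/\varepsilon$.

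These are worst-case statements. The constants and logarithmic powers in Theorem 1 are large, and we make no claim that Algorithm 1 is competitive in practice. For systems that are not collocated, the output satisfies the rule only up to the tolerance, and its cost may lie well below $J^*$. The complexity of exact feasibility for such systems remains open, as does the extension to semilinear equations. It would also be useful to identify classes of desired states for which local methods such as that of [13] reach the global optimum.
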